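\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\textit{\roman*}),leftmargin=2em,itemsep=0.3em}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Two-Sided Stability of Persistent Cross Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yeom and Jung showed that the entropy excess of persistent cross entropy is at
most a constant times the squared $1$-Wasserstein distance $W_1^2$, and that it
is locally Lipschitz. These results do not say whether a small excess forces
two persistence diagrams to be close. We prove that it does, for diagrams in a
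bounded window, provided the excess is evaluated on the diagram of larger kernel
energy. For the Gaussian similarity, if one diagram stays away from the diagonal
and has clusters of at most $m$ points, the excess of nearby diagrams is at
least a constant times $W_1^{4m}$, and $4m$ is optimal for every $m$. Under a
bound on total persistence alone, we find the exact exponent of the logarithmic
inverse modulus in every Wasserstein distance. For the exponential similarity,
the exponent $4m$ improves to $2$, which matches the upper bound. Finally, we
replace local stability by a global estimate that is optimal up to a constant
factor.
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================
A persistence diagram records the scales at which the topological features of a
data set are created and destroyed~\citep{elz}. Diagrams are usually compared
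by bottleneck or Wasserstein distances~\citep{ceh}, and a summary of diagrams is
called stable when these distances control it. A summary that serves as a loss
function also needs the converse property: making the loss small should bring
the diagrams together.

Persistent cross entropy (PCE) was introduced by \citet{yj} as a directional
extension of persistent entropy~\citep{chint}, and they used it as a loss for
knowledge distillation. Their Theorem~2 bounds its entropy excess
$\Delta H_X^Y$ by
\begin{equation}\label{eq:yj-upper}
0\le \Delta H_X^Y\le C_0\,W_1(D_X,D_Y)^2 .
\end{equation}
Their Theorem~3 states that, for sufficiently small perturbations,
\begin{equation}\label{eq:yj-local}
|\Delta H_X^Y-\Delta H_{X'}^{Y'}|
\le C_{X,Y}\bigl(W_1(D_X,D_{X'})+W_1(D_Y,D_{Y'})\bigr).
\end{equation}
We know of no earlier improvement of either statement. In particular, the only
available lower bound in \eqref{eq:yj-upper} has been zero.

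More is known about kernel distances. The excess is computed from a difference
of two persistence surfaces~\citep{adams}, whose kernel norm is the persistence
weighted kernel distance of \citet{kusano}. Lipschitz lower bounds for that
distance degenerate as the diagrams grow~\citep{cb}, although they hold on a
fixed finite support~\citep{fa}. For general measures, the Gaussian kernel
distance has no H\"older inverse~\citep{vg,peg}, and Gaussian deconvolution has
logarithmic rates~\citep{nguyen}. H\"older bounds return for measures with few
atoms~\citep{wy}. For a fixed number of atoms of equal weight, \citet{hmlm}
showed that the size of the largest cluster governs the rate. We use ideas from
the last two papers, but their results do not apply directly. The excess sees
the surface only at the points of one diagram, the weights vary and vanish on
the diagonal, and the two diagrams may have very different sizes.

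Our main result replaces the zero in \eqref{eq:yj-upper} by a lower bound with
the optimal exponent. We attach an energy $E(D)$ to each diagram and label the
pair so that $E(D_X)\ge E(D_Y)$. For the Gaussian similarity on a bounded window
we prove
$$
c\min\{W_1^2,W_1^{4m}\}\le \Delta H_X^Y\le C_0W_1^2 .
$$
Here one diagram has a bounded number of points, all away from the diagonal,
with at most $m$ in any small disc. The other diagram is arbitrary. The
exponential similarity satisfies $\Delta H_X^Y\asymp W_1^2$ under the same
hypotheses. If only the total persistence is bounded, the largest $W_q$ distance
compatible with a Gaussian excess at most $s$ is $(\log(1/s))^{-(1-1/q)+o(1)}$.
We also remove the smallness condition from \eqref{eq:yj-local} and find the
optimal form of its right-hand side.

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:energy}
introduces the energy. Section~\ref{sec:two-sided} contains the two-sided
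bounds, and Section~\ref{sec:global} the global stability theorem.
Section~\ref{sec:examples} gives three families of examples that establish the
optimality claims. The remaining proofs are in Appendix~\ref{app:proofs}.

% ============================================================
\section{Background and Setup}\label{sec:background}
% ============================================================
\subsection{Diagrams and Distances}

A diagram $D$ is a nonempty finite multiset of points $v=(b_v,\ell_v)$ with
birth $b_v\in\mathbb R$ and persistence $\ell_v>0$. Sums, products and counts
include multiplicity. The total persistence is $T(D)=\sum_{v\in D}\ell_v$. A
matching pairs some points of $D$ with points of $D'$, at a cost equal to their
Euclidean distance, and sends every other point $v$ to the diagonal $\{\ell=0\}$
at cost $\ell_v$. For $1\le q\le\infty$, the distance $W_q(D,D')$ is the least
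$q$-norm of the list of costs.

Let $F$ vanish on the diagonal and be $\Lambda$-Lipschitz on a strip
$\{0\le\ell\le h\}$ that contains $D$ and $D'$. Summing over an optimal matching
gives the standard bound \citep[see][]{dl}
\begin{equation}\label{eq:kr}
\Bigl|\sum_{v\in D}F(v)-\sum_{v\in D'}F(v)\Bigr|\le\Lambda W_1(D,D').
\end{equation}
We often use $|T(D)-T(D')|\le W_1(D,D')\le T(D)+T(D')$. When a pair $D_X,D_Y$ is
under discussion, we abbreviate
$$
W=W_1(D_X,D_Y).
$$

\subsection{Entropy Excess and Unexplained Mass}\label{sec:excess}

This subsection recalls the construction of \citet{yj}. A similarity function
$k:\mathbb R^2\times\mathbb R^2\to(0,1]$ is a strictly decreasing function of a
metric, equal to $1$ at distance zero and tending to $0$ at infinity, that is
$L_0$-Lipschitz in each variable. The weight $g:[0,\infty)\to[0,M_g]$ is
increasing and $L_g$-Lipschitz, with $g(0)=0$. Fix $\tau>0$ and put
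$$
\alpha_u(D)=\sum_{v\in D}k(u,v)g(\ell_v),
\qquad
\delta_X^Y(u)=\alpha_u(D_Y)-\alpha_u(D_X)
\qquad(u\in\mathbb R^2).
$$
The persistence probability on $D_X$ is $p_X(u)=\ell_u/T(D_X)$. The induced
probability $p_X^Y$ keeps the mass $e^{-\delta_X^Y(u)^2/(2\tau^2)}p_X(u)$ at $u$
and gives the rest to an extra event $\partial$. PCE is the cross entropy
$H(p_X,p_X^Y)$. The entropy excess and the unexplained mass are
$$
\Delta H_X^Y=H(p_X,p_X^Y)-H(p_X)=\frac{\mathbb E_{p_X}[(\delta_X^Y)^2]}{2\tau^2},
\qquad
p_X^Y(\partial)=\mathbb E_{p_X}\bigl[1-e^{-(\delta_X^Y)^2/(2\tau^2)}\bigr].
$$
The function $v\mapsto k(u,v)g(\ell_v)$ has Lipschitz constant at most
$L_\phi=L_g+M_gL_0$, so \eqref{eq:kr} yields
\begin{equation}\label{eq:alpha}
|\alpha_u(D)-\alpha_u(D')|\le L_\phi W_1(D,D')\qquad\text{for all }u.
\end{equation}
This gives \eqref{eq:yj-upper} with $C_0=L_\phi^2/(2\tau^2)$.

\subsection{Standing Assumptions}\label{sec:standing}

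For scales $\sigma_b,\sigma_\ell>0$, let
$\rho(u,v)^2=(b_u-b_v)^2/\sigma_b^2+(\ell_u-\ell_v)^2/\sigma_\ell^2$. Except in
Theorem~\ref{thm:global}(i), we assume that $k$ is the \emph{Gaussian}
similarity $e^{-\rho^2/2}$ or the \emph{exponential} similarity $e^{-\rho}$, and
that $g$ is smooth on $[0,\infty)$ with $g'>0$. This includes the Gaussian
similarity with $g(t)=t/(1+t)$, which \citet{yj} use in all their experiments.

The lower bounds concern diagrams in a fixed window
$$
\Omega=[-R,R]\times(0,R].
$$
Some such restriction is needed. Adding $N$ points of persistence $1/N$ to a
diagram moves it by $1$ in $W_1$, but changes $\alpha_u$ by only $O(1/N)$ if the
new points are far enough apart. The positive constants $c,C$ may change from
line to line. They depend on $k,g,\tau,R$ and on the parameters fixed in each
statement, but not on the diagrams.

% ============================================================
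\section{Energy and Direction}\label{sec:energy}
% ============================================================
A single direction of the excess can vanish for distinct diagrams. Let
$D_X=\{u\}$ with $u=(0,h)$, and let $D_Y$ consist of two copies of $(0,h')$.
Then $\delta_X^Y(u)$ moves continuously from $-g(h)$ to $g(h)$ as $h'$ runs from
$0$ to $h$, so $\Delta H_X^Y=0$ for some $h'$. We therefore need a rule that
selects a direction.

\begin{definition}
The \textbf{energy} of a diagram is
$E(D)=\sum_{u,v\in D}g(\ell_u)g(\ell_v)k(u,v)$. For a pair $D_X,D_Y$, define the
signed measure $\nu$ and the \textbf{kernel distance} $M\ge0$ by
$$
\nu(f)=\sum_{v\in D_Y}g(\ell_v)f(v)-\sum_{v\in D_X}g(\ell_v)f(v),
\qquad
M^2=\iint k\,d\nu\,d\nu .
$$
\end{definition}

This is the distance of \citet{kusano}, and $\delta_X^Y$ is its witness function
in the sense of \citet{gretton}. Both similarity functions have a strictly
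positive Fourier transform. Hence the double integral is nonnegative, and it
vanishes only when $D_X=D_Y$.

\begin{proposition}\label{prop:energy}
If $E(D_X)\ge E(D_Y)$, then
$$
\Delta H_X^Y\ge\frac{M^4}{8\tau^2L_g^2\,T(D_X)^2}.
$$
\end{proposition}
Appendix~\ref{app:energy} contains the proof.

In particular, a diagram can be explained with zero excess only by itself or by
a diagram of strictly larger energy. Every pair can be ordered by energy, so
each lower bound for $\Delta H_X^Y$ below also holds for
$\Delta H_X^Y+\Delta H_Y^X$ with no condition on the energies.

% ============================================================
\section{Two-Sided Bounds}\label{sec:two-sided}
% ============================================================
\subsection{Gaussian Similarity}

The exponent of the lower bound depends on how many points can crowd together.

\begin{definition}
Let $1\le m\le n$ be integers and let $0<a<R$. A diagram in $\Omega$ is
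\textbf{$(n,m,a)$-admissible} if it has at most $n$ points, all of persistence
at least $a$, and no closed disc of radius $a$ contains more than $m$ of them.
\end{definition}

The choice $m=n$ imposes no separation. Every diagram in $\Omega$ is admissible
for some $n$ and $a$, with $m$ equal to its largest multiplicity.

\begin{theorem}\label{thm:main}
Let $k$ be Gaussian, and fix $n,m,a$.
\begin{enumerate}
\item Let $D_X,D_Y\subset\Omega$ satisfy $E(D_X)\ge E(D_Y)$, and suppose that at
least one of them is $(n,m,a)$-admissible. Then
$$
c\min\{W^2,W^{4m}\}\le\Delta H_X^Y\le C_0W^2,
\qquad
p_X^Y(\partial)\ge c\min\{1,W^{4m}\}.
$$
\item The exponent $4m$ is optimal. There are pairs of distinct
$(n,m,a)$-admissible diagrams with $W\to0$ and
$\Delta H_X^Y+\Delta H_Y^X\le CW^{4m}$.
\item If $c$ may depend on the admissible diagram itself, then $4m$ can be
replaced by $\min\{4m,8\}$ in (i). The exponent $4$ is attained at a single
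point, and the exponent $8$ at a double point.
\end{enumerate}
\end{theorem}
The lower bounds are proved in Appendix~\ref{app:main}, and the examples are in
Section~\ref{ex:clusters}.

No bound is imposed on the size or the total persistence of the second diagram.
For instance, against a fixed teacher diagram without repeated points, every
student diagram in $\Omega$ with $\Delta H_X^Y+\Delta H_Y^X\le s\le1$ lies within
$O(s^{1/4})$ of the teacher in $W_1$.

\subsection{Features Near the Diagonal}

We now let both diagrams have arbitrarily many points, arbitrarily close to the
diagonal. Fix $T_0>0$ and define the inverse modulus
$$
\Theta_q(s)=\sup W_q(D_X,D_Y),
$$
where the supremum runs over all $D_X,D_Y\subset\Omega$ of total persistence at
most $T_0$ with $E(D_X)\ge E(D_Y)$ and $\Delta H_X^Y\le s$.

\begin{theorem}\label{thm:log}
Let $k$ be Gaussian, $1\le q\le\infty$, and $\eta>0$. For all sufficiently small
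$s>0$,
$$
c\Bigl(\log\frac1s\Bigr)^{-(1-1/q)}
\le\Theta_q(s)\le
C\Bigl(\log\frac1s\Bigr)^{-(1-1/q)+\eta}.
$$
In particular, $\Theta_q(s)\to0$ as $s\to0$ if and only if $q>1$.
\end{theorem}
See Appendix~\ref{app:log} for the upper bound and Section~\ref{ex:rows} for the
lower bound.

When both diagrams have bounded size, a power bound survives up to the diagonal.

\begin{proposition}\label{prop:diagonal}
Let $k$ be Gaussian. If $D_X,D_Y\subset\Omega$ have at most $n$ points each and
$E(D_X)\ge E(D_Y)$, then $\Delta H_X^Y\ge cW^{8n}$. No exponent smaller than
$4n+2$ is possible.
\end{proposition}
See Appendix~\ref{app:diagonal} and Section~\ref{ex:clusters}. We have not
determined the optimal exponent in this intermediate setting.

\subsection{Exponential Similarity}

The losses above come from the smoothness of the Gaussian. With the exponential
similarity, the upper bound in \eqref{eq:yj-upper} can be reversed up to a
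constant.

\begin{theorem}\label{thm:exp}
Let $k$ be exponential.
\begin{enumerate}
\item Let $D_X,D_Y\subset\Omega$ satisfy $E(D_X)\ge E(D_Y)$, and suppose that at
least one of them is $(n,n,a)$-admissible. Then
$$
cW^2\le\Delta H_X^Y\le C_0W^2,
\qquad
p_X^Y(\partial)\ge c\min\{1,W^2\}.
$$
\item For $1\le q\le\infty$ and small $s$, we have
$\Theta_q(s)\le Cs^{(1-1/q)/8}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:exp}. We do not claim that the exponent in
(ii) is optimal.

% ============================================================
\section{Global Joint Stability}\label{sec:global}
% ============================================================
We now perturb both diagrams, and no window is required. Write
$$
T=T(D_X),\qquad r=W_1(D_X,D_{X'})+W_1(D_Y,D_{Y'}).
$$
\citet{yj} prove \eqref{eq:yj-local} for $r\le T/2$, with a constant that grows
at least quadratically in the total weight $\sum g(\ell_v)$ of the two diagrams.
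The correct modulus is
$$
\Psi(W,r,T)=r(W+r)+W^2\min\{1,r/T\}.
$$

\begin{theorem}\label{thm:global}
The entropy excess has the following properties.
\begin{enumerate}
\item For any $k$ and $g$ as in Section~\ref{sec:excess} and any four diagrams,
$$
|\Delta H_X^Y-\Delta H_{X'}^{Y'}|
\le\frac{L_\phi(L_\phi+2\beta)}{\tau^2}\,\Psi(W,r,T),
$$
where $\beta=L_g(1+hL_0)$ and $h$ is the largest persistence in $D_X\cup D_{X'}$.
\item For the Gaussian and exponential similarities, the same bound holds with a
constant that is independent of all four diagrams, namely
$$
\beta=L_g(1+L_1)+M_gL_0,
\qquad
L_1=\sup_{u\ne v}\|u-v\|\,\|\nabla_uk(u,v)\|<\infty .
$$
\item Under the assumptions of Section~\ref{sec:standing}, for all prescribed
values $W,r,T>0$, the supremum of $|\Delta H_X^Y-\Delta H_{X'}^{Y'}|$ is at least
$g'(0)^2\,\Psi(W,r,T)/(8\tau^2)$.
\end{enumerate}
\end{theorem}
Parts (i) and (ii) are proved in Appendix~\ref{app:global}, and part (iii) in
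Section~\ref{ex:stacks}.

Since $h\le T+r$, part (i) implies \eqref{eq:yj-local} on every bounded
neighborhood. At $W=0$, part (ii) gives a bound of order $r^2$, and so it
contains \eqref{eq:yj-upper} up to the value of the constant.

% ============================================================
\section{Extremal Examples}\label{sec:examples}
% ============================================================
Section~\ref{ex:clusters} treats the power bounds, Section~\ref{ex:rows} the
logarithmic bound, and Section~\ref{ex:stacks} joint stability. In the first two
families both directed excesses are small, so the order of the energies plays no
role.

\subsection{Two clusters with equal moments}\label{ex:clusters}

Let $k$ be Gaussian, and let $\mathsf T_m$ be the Chebyshev polynomial of degree
$m$. Let $x_1,\dots,x_m$ be the roots of $\mathsf T_m-\frac12$, and let
$y_1^0,\dots,y_m^0$ be those of $\mathsf T_m+\frac12$. These are $2m$ distinct
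points of $(-1,1)$. The two polynomials differ only in their constant terms, so
the two sets of roots have equal power sums of orders $0,\dots,m-1$.

For small $\varepsilon>0$ we look for $\lambda,y_1,\dots,y_{m-1}$, with
$y_m=y_m^0$, such that the functional
$$
J(f)=\lambda\sum_{i=1}^m e^{-\varepsilon^2y_i^2/2}f(y_i)
-\sum_{i=1}^m e^{-\varepsilon^2x_i^2/2}f(x_i)
$$
annihilates $1,t,\dots,t^{m-1}$. At $\varepsilon=0$ these $m$ equations have the
solution $\lambda=1$, $y=y^0$. The Jacobian there has first row $(m,0,\dots,0)$,
and its lower right block $(j(y_i^0)^{j-1})_{1\le j,i\le m-1}$ is an invertible
Vandermonde matrix with rescaled rows. The implicit function theorem gives
solutions with $\lambda\to1$ and $y\to y^0$.

The total mass of $J$ is bounded. Subtracting Taylor polynomials of degree $m-1$
in $t$ therefore gives
\begin{equation}\label{eq:J}
m(\lambda-1)=J\bigl(e^{\varepsilon^2t^2/2}\bigr)=O(\varepsilon^m),
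\qquad
J\bigl(e^{\varepsilon^2xt}\bigr)=O(\varepsilon^{2m})\quad\text{for }|x|\le1 .
\end{equation}
Take either $h=(a+R)/2$ or $h=\varepsilon$, and define $h'$ by
$g(h')=\lambda g(h)$. Since $g'$ is bounded above and below on $[0,R]$, we have
$h'-h=O(h\varepsilon^m)$. Set
$$
D_X=\{(\sigma_b\varepsilon x_i,h)\}_{i=1}^m,
\qquad
D_Y=\{(\sigma_b\varepsilon y_i,h')\}_{i=1}^m .
$$
Each point of $D_X$ is at distance at least $c\varepsilon$ from $D_Y$ and from
the diagonal, so $W\asymp\varepsilon$. Between any two of these $2m$ points, the
persistence factor of the Gaussian is $1+O(\varepsilon^{2m})$. At a point
$u\in D_X\cup D_Y$ with birth $\sigma_b\varepsilon x$, \eqref{eq:J} thus gives
$$
\delta_X^Y(u)
=g(h)\Bigl(e^{-\varepsilon^2x^2/2}J\bigl(e^{\varepsilon^2xt}\bigr)
+O(\varepsilon^{2m})\Bigr)=O(h\varepsilon^{2m}).
$$
Hence $\Delta H_X^Y+\Delta H_Y^X=O(h^2W^{4m})$. The choice $h=(a+R)/2$ proves
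Theorem~\ref{thm:main}(ii). The choice $h=\varepsilon$, $m=n$ proves the second
claim of Proposition~\ref{prop:diagonal}.

For $m\le2$ there are also explicit solutions in which $D_X$ does not move. Take
$h=(a+R)/2$, $\lambda=e^{\varepsilon^2/2}$ and all $x_i=0$, with $y_1=1$ if
$m=1$ and $(y_1,y_2)=(1,-1)$ if $m=2$. Then $J$ again annihilates polynomials of
degree less than $m$, and the same calculation proves the last sentence of
Theorem~\ref{thm:main}(iii).

\subsection{Interlaced rows of short features}\label{ex:rows}

Let $k$ be Gaussian. For large $N$, put $h=T_0/N$ and
$$
D_X=\Bigl\{\Bigl(R\cos\frac{2i\pi}{N},h\Bigr)\Bigr\}_{i=0}^{N-1},
\qquad
D_Y=\Bigl\{\Bigl(R\cos\frac{(2i+1)\pi}{N},h\Bigr)\Bigr\}_{i=0}^{N-1}.
$$
Every birth has the form $R\cos(j\pi/N)$ with $0\le j\le N$, where $j$ is even
for $D_X$ and odd for $D_Y$. The points of $D_X$ with $N/3\le j\le2N/3$ are at
distance at least $c/N$ from $D_Y$ and from the diagonal. There are at least
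$N/7$ of them, so $W_q(D_X,D_Y)\ge cN^{-(1-1/q)}$.

For $|b|\le R$, the periodic entire function
$\psi(\theta)=\exp(-(b-R\cos\theta)^2/(2\sigma_b^2))$ is bounded by $C$ on
$|\operatorname{Im}\theta|\le1$. Its Fourier coefficients therefore satisfy
$|\widehat\psi(j)|\le Ce^{-|j|}$. Summation over $N$ equally spaced angles
retains only the frequencies divisible by $N$, and frequency zero cancels
between the two diagrams. Thus
$$
|\delta_X^Y(b,h)|\le2Ng(h)\sum_{j\ne0}|\widehat\psi(jN)|\le Ce^{-N},
$$
and both excesses are at most $Ce^{-2N}$. Taking $N=\lceil\log(1/s)\rceil$ proves
the lower bound in Theorem~\ref{thm:log}.

\subsection{Stacks of short features}\label{ex:stacks}

Let $S(t,b)$ consist of $N$ copies of $(b,t/N)$. As $N\to\infty$, we have
$\alpha_u(S(t,b))\to g'(0)\,t\,k(u,(b,0))$ uniformly in $u$. Given $W,r,T>0$, take
$D_X=S(T,0)$ and $D_Y=S(T+W,0)$. Each $W_1$ distance in this example equals the
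difference of the total persistences, so the prescribed values are realized.
With $\gamma=g'(0)^2/(2\tau^2)$, we have $\Delta H_X^Y\to\gamma W^2$.

First let $D_{X'}=D_X$ and $D_{Y'}=S(T+W+r,0)$. The change in the excess tends to
$\gamma((W+r)^2-W^2)\ge\gamma r(W+r)$.

Next, obtain $D_{X'}$ and $D_{Y'}$ by adding $S(r/2,b)$ to both $D_X$ and $D_Y$.
Then $\delta_{X'}^{Y'}=\delta_X^Y$, and the new points carry the fraction
$r/(2T+r)$ of $p_{X'}$. As $N\to\infty$ and then $b\to\infty$, the excess drops
by an amount that tends to
$$
\gamma W^2\frac{r}{2T+r}\ge\frac\gamma3W^2\min\{1,r/T\}.
$$
The larger of the two changes is at least $\gamma\Psi/4$, which proves
Theorem~\ref{thm:global}(iii).

\subsection*{AI use statement}
The text and proofs were produced by an AI system. No claim rests on numerical
computation.

% ============================================================
% ============================================================
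\appendix
\section{Proofs of the Lower Bounds and of Global Stability}\label{app:proofs}
% ============================================================
We write $\delta=\delta_X^Y$. Under the standing assumptions there are
$k_0,g_0>0$ such that $k\ge k_0$ on $\Omega\times\Omega$ and $g(t)\ge g_0t$ on
$[0,2R]$.

\subsection{Proof of Proposition~\ref{prop:energy}}\label{app:energy}

Let $I=\sum_{u\in D_X}g(\ell_u)\alpha_u(D_Y)$. Then $M^2=E(D_X)+E(D_Y)-2I$, while
$\sum_{u\in D_X}g(\ell_u)\delta(u)=I-E(D_X)$. Eliminating $I$ gives
$$
M^2=E(D_Y)-E(D_X)-2\sum_{u\in D_X}g(\ell_u)\delta(u).
$$
We have $E(D_Y)\le E(D_X)$ and $g(\ell_u)\le L_gT(D_X)p_X(u)$. By the
Cauchy--Schwarz inequality,
$$
M^2\le2L_gT(D_X)\,\mathbb E_{p_X}|\delta|
\le2L_gT(D_X)\sqrt{2\tau^2\Delta H_X^Y}.
$$
Squaring proves the proposition. \qed

\subsection{Moment lemmas}

For the Gaussian similarity, put $\omega(v)=k(0,v)$. Then
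$k(u,v)=\omega(u)\omega(v)e^{b_ub_v/\sigma_b^2}e^{\ell_u\ell_v/\sigma_\ell^2}$.
Expanding the last two factors gives
\begin{equation}\label{eq:moments}
M^2=\sum_{i,j\ge0}\frac{\nu(\omega b^i\ell^j)^2}{\sigma_b^{2i}\sigma_\ell^{2j}\,i!\,j!},
\qquad\text{so}\qquad
|\nu(\omega b^i\ell^j)|\le\sigma_b^i\sigma_\ell^j\sqrt{i!\,j!}\;M .
\end{equation}
The next lemma passes from monomials to smooth functions. Interpolation and
nonnegative polynomials vanishing on the atoms are familiar tools of moment
comparison~\citep{wy}.

\begin{lemma}\label{lem:smooth}
Let $k$ be Gaussian and $D_X,D_Y\subset\Omega$. If one of the diagrams has at
most $n$ points, then $|\nu(f)|\le C\|f\|_{C^{4n}}M$ for every smooth function
$f$ on $\overline\Omega$.
\end{lemma}

\begin{proof}
Let $D$ be a diagram of the pair with $N\le n$ points, and let $D'$ be the other.
We may assume that $f$ is real and $\|f\|_{C^{4n}}=1$. Set $F=f/\omega$ and
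$$
Q_1(b)=\prod_{x\in D}(b-b_x)^2,\qquad
Q_2(\ell)=\prod_{x\in D}(\ell-\ell_x)^2,\qquad Q=Q_1+Q_2 .
$$
Let $I_1$ and $I_2$ denote Hermite interpolation in $b$ and in $\ell$ at the $2N$
zeros of $Q_1$ and of $Q_2$, counted with multiplicity. A divided difference,
mixed or not, is bounded by the supremum of the corresponding derivative,
whatever the nodes are. Newton's formula therefore shows that the polynomial
$P=I_1I_2F$ has coefficients bounded by $C$. Its remainder term gives
$$
|F-I_1F|\le CQ_1(b),\qquad
|\partial_b^i(F-I_2F)|=|\partial_b^iF-I_2\partial_b^iF|\le CQ_2(\ell)
\quad(i<2N).
$$
By Newton's formula in $b$, the second estimate implies
$|I_1(F-I_2F)|\le CQ_2(\ell)$. Hence $|F-P|\le CQ$ on $\overline\Omega$. Since $Q$
is nonnegative and vanishes on $D$,
$$
|\nu(f)-\nu(\omega P)|\le C\sum_{v\in D'}g(\ell_v)\omega(v)Q(v)=C|\nu(\omega Q)| .
$$
Both $P$ and $Q$ have bounded degree and bounded coefficients, so
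\eqref{eq:moments} completes the proof.
\end{proof}

We identify $(b,\ell)$ with $z=b+\mathrm i\ell$. Viewing a diagram as the roots of
a complex polynomial is an idea of Landi, developed by \citet{df}. The following
root perturbation argument is classical, and \citet{hmlm} use moment comparisons
of this kind for equal-weight measures.

\begin{lemma}\label{lem:roots}
Let $z_1,\dots,z_N$ and $z_1',\dots,z_N'$ be complex numbers of modulus at most
$2R$ whose power sums of orders $1,\dots,N$ differ by at most $\zeta$. Suppose
that no closed disc of radius $a$ contains more than $m$ of the $z_i$. Then,
after relabeling, $\max_i|z_i-z_i'|\le C\zeta^{1/m}$, where $C$ depends only on
$N,m,a,R$.
\end{lemma}

\begin{proof}
We may decrease $a$ so that $a\le1$. Let $A(z)=\prod(z-z_i)$ and
$B(z)=\prod(z-z_i')$. By Newton's identities, their coefficients are fixed
polynomials in the power sums. Thus $|A-B|\le C_1\zeta$ on $|z|\le2R+1$, which
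settles the case $\zeta=0$. Otherwise put $t=(2C_1\zeta a^{-N})^{1/m}$. If $t>a$,
then $\zeta\ge c$ and any labeling works.

Suppose $t\le a$, and let $U$ be the union of the open discs of radius $t$ about
the $z_i$. At a boundary point of $U$, every factor of $A$ has modulus at least
$t$, and at most $m$ factors have modulus at most $a$. Hence
$|A|\ge t^ma^N>|A-B|$ there. No convex combination of $A$ and $B$ vanishes on the
boundary of $U$. By continuity of roots, each component of $U$ contains equally
many roots of $A$ and of $B$. Each component has diameter at most $2Nt$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:main}

Let $D$ be an admissible diagram of the pair, and let $D'$ be the other.

\medskip\noindent\textit{Step 1: reduction to bounded total persistence.}
For $u\in\Omega$ we have $\alpha_u(D')\ge k_0g_0T(D')$ and $\alpha_u(D)\le nM_g$.
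Let $T_1=\max\{nR,2nM_g/(k_0g_0)\}$. If $T(D')>T_1$, then $W\le2T(D')$ and
$$
|\delta|\ge\tfrac12k_0g_0T(D')\ge\tfrac14k_0g_0W\quad\text{on }\Omega,
$$
so $\Delta H_X^Y\ge cW^2$. Otherwise both total persistences are at most $T_1$,
and Proposition~\ref{prop:energy} gives
\begin{equation}\label{eq:reduced}
W\le2T_1,\qquad \Delta H_X^Y\ge cM^4 .
\end{equation}
It remains to show that $W\le CM^{1/m}$. Since $W$ is bounded, we may assume that
$M$ is smaller than any fixed positive constant.

\medskip\noindent\textit{Step 2: the short features.}
Split $D'$ into the part $D_-'$ of persistence less than $a/2$ and the rest
$D_+'$. Choose a smooth $\chi_1(\ell)\ge0$ that equals $1$ for $\ell\le a/2$ and
$0$ for $\ell\ge a$. It vanishes on $D$, so Lemma~\ref{lem:smooth} gives
$$
g_0T(D_-')\le|\nu(\chi_1)|\le CM .
$$

\medskip\noindent\textit{Step 3: the long features.}
Choose a smooth $\chi_2(\ell)$ that equals $0$ for $\ell\le a/4$ and $1$ for
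$\ell\ge a/2$. Apply Lemma~\ref{lem:smooth} to $\chi_2(\ell)z^j/g(\ell)$. The
points of $D_-'$ contribute at most $CT(D_-')\le CM$, and therefore
$$
\Bigl|\sum_{z\in D_+'}z^j-\sum_{z\in D}z^j\Bigr|\le CM\qquad(0\le j\le n).
$$
For small $M$, the case $j=0$ shows that $D_+'$ and $D$ have the same size.
Lemma~\ref{lem:roots} pairs them with displacements at most $CM^{1/m}$. Sending
$D_-'$ to the diagonal gives $W\le CM^{1/m}+CM\le CM^{1/m}$, as required.

\medskip\noindent\textit{Step 4: the unexplained mass.}
By \eqref{eq:alpha}, $\delta^2/(2\tau^2)\le C_0W^2$. The inequality
$1-e^{-t}\ge t/(1+t)$ now gives
\begin{equation}\label{eq:mass}
p_X^Y(\partial)\ge\frac{\Delta H_X^Y}{1+C_0W^2},
\end{equation}
which completes (i).

\medskip\noindent\textit{Step 5: a fixed diagram.}
In this step constants may depend on $D$. Let $Q_D(v)=\prod_x\|v-x\|^2$, where
$x$ runs over the \emph{distinct} points of $D$. For small $M$, the partner $v$ of
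$x\in D$ from Step~3 is so close to $x$ that $Q_D(v)\ge c\|v-x\|^2$. Since
$Q_D\ge0$ vanishes on $D$, Lemma~\ref{lem:smooth} gives
$g(a/2)Q_D(v)\le|\nu(Q_D)|\le CM$. Hence $W\le CM^{1/2}$. Together with Steps~1
and~4, this proves the bounds with exponent $8$ in (iii). \qed

\subsection{Proof of the lower bound in Proposition~\ref{prop:diagonal}}
\label{app:diagonal}

The functions $f_j=\operatorname{Im}(z^j)/g(\ell)$ are smooth on
$\overline\Omega$, because $\ell$ divides $\operatorname{Im}(z^j)$ and
$\ell/g(\ell)$ is smooth. Use complex conjugation to form the multisets
$Z=D_X\cup\overline{D_Y}$ and $Z'=D_Y\cup\overline{D_X}$. They have the same size
$N\le2n$, and
$$
\sum_{z\in Z'}z^j-\sum_{z\in Z}z^j=2\mathrm i\,\nu(f_j).
$$
Lemmas~\ref{lem:smooth} and~\ref{lem:roots}, with $m=2n$, give a bijection from
$Z$ to $Z'$ with displacements at most $CM^{1/(2n)}$. Keep the pairs that join
$D_X$ to $D_Y$. Every other point of $D_X$ or $D_Y$ has its partner below the
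real axis, so its persistence is at most $CM^{1/(2n)}$. Thus
$W\le CM^{1/(2n)}$. Now apply Proposition~\ref{prop:energy} with
$T(D_X)\le nR$. \qed

\subsection{A matching lemma}

We use two theorems on finite bipartite graphs. A set $U$ of vertices on one
side is covered by a matching if every $A\subseteq U$ has at least $|A|$
neighbors~\citep{hall}. If one matching covers a set on the left and another
covers a set on the right, then a single matching covers both~\citep{md}.

Let $D_X,D_Y\subset\Omega$ and $0<2\varepsilon\le h\le R$. Call a point
\emph{tall} if its persistence is at least $h$. Fix a smooth probability density
supported in the unit disc. For a collection $A$ of tall points of one diagram,
let $F_A$ be the indicator of the $\varepsilon/2$-neighborhood of $A$, convolved
with this density rescaled to radius $\varepsilon/2$. Then $0\le F_A\le1$, with
$F_A=1$ on $A$, and $F_A$ is supported within distance $\varepsilon$ of $A$. Its
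derivatives of order $j$ are at most $C_j\varepsilon^{-j}$, independently of $A$.

Put $f_A=F_A/g(\ell)$, extended by zero. On its support we have
$h/2\le\ell\le2R$, and so $|(1/g)^{(j)}|\le C_jh^{-1-j}$. The product rule gives
\begin{equation}\label{eq:fA}
\|\nabla^jf_A\|_\infty\le C_jh^{-1}\varepsilon^{-j}\qquad(j\ge0).
\end{equation}

\begin{lemma}\label{lem:hall}
With this notation, the following statements hold.
\begin{enumerate}
\item If $|\nu(f_A)|<1$ for all collections $A$ of tall points of one diagram,
then its tall points can be paired with distinct points of the other diagram at
distance at most $\varepsilon$.
\item If this hypothesis holds for both diagrams with $h=2\varepsilon$, and both
have total persistence at most $T_0$, then
$W_q(D_X,D_Y)\le C\varepsilon^{1-1/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $A\subseteq D_X$; the other case is symmetric. The number of points of
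$D_Y$ within distance $\varepsilon$ of $A$ is at least
$$
\sum_{v\in D_Y}F_A(v)=\sum_{v\in D_X}F_A(v)+\nu(f_A)>|A|-1 .
$$
This number is an integer, so it is at least $|A|$. Hall's theorem gives (i).

For (ii), the theorem of Mendelsohn and Dulmage gives one matching, with
displacements at most $\varepsilon$, that covers the tall points of both
diagrams. Keep only the pairs that contain a tall point. There are at most
$T_0/\varepsilon$ of them. All other points have persistence less than
$2\varepsilon$, and we send them to the diagonal. Thus $W_\infty\le2\varepsilon$
and $W_q^q\le T_0\varepsilon^{q-1}+2T_0(2\varepsilon)^{q-1}$ for finite $q$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:log}}\label{app:log}

We may assume $\eta<1$. Take a pair as in the definition of $\Theta_q(s)$ and put
$t=\log(1/s)$. Proposition~\ref{prop:energy} gives $M\le Ce^{-t/4}$. Fix an
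integer $d\ge3$ with $(d-2)/(d+1)>1-\eta$.

Let $\varepsilon$ be small, let $h=2\varepsilon$, and let $A$ be a collection of
tall points of either diagram. Put $G=f_A/\omega$. By \eqref{eq:fA}, the periodic
function $G(R\cos\theta_1,R\cos\theta_2)$ has all derivatives of order at most
$d$ bounded by $C\varepsilon^{-1-d}$. Expand it in a cosine series, and integrate
by parts $d$ times in the variable with the larger frequency. This gives, on
$[-R,R]^2$,
$$
G(b,\ell)=\sum_{i,j\ge0}c_{ij}\mathsf T_i(b/R)\mathsf T_j(\ell/R),
\qquad
|c_{ij}|\le\frac{C\varepsilon^{-1-d}}{(1+\max\{i,j\})^{d}} .
$$
We split $\nu(f_A)=\nu(\omega G)$ at a degree $N\ge1$. The total mass of $\nu$ is
at most $2L_gT_0$, so the terms with $\max\{i,j\}>N$ contribute at most
$C\varepsilon^{-1-d}N^{2-d}$. The absolute values of the coefficients of
$\mathsf T_i$ sum to at most $3^i$, by the three-term recurrence. For $i,j\le N$,
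\eqref{eq:moments} therefore gives
$$
\bigl|\nu\bigl(\omega\,\mathsf T_i(b/R)\mathsf T_j(\ell/R)\bigr)\bigr|
\le C^NN!\,M\le(CN)^NM .
$$
Since $\sum|c_{ij}|\le C\varepsilon^{-1-d}$, there is a constant $C_2$,
independent of $A$, $N$ and $\varepsilon$, such that
$$
|\nu(f_A)|\le C_2\varepsilon^{-1-d}\bigl(N^{2-d}+(CN)^NM\bigr).
$$

Choose $N=\lfloor t/(10\log t)\rfloor$. For large $t$ we have
$(CN)^N\le t^N\le e^{t/10}$, and hence $(CN)^NM\le N^{2-d}$. With
$\varepsilon=(3C_2N^{2-d})^{1/(d+1)}$ we obtain $|\nu(f_A)|\le2/3$ for every $A$.
By the choice of $d$, we have $\varepsilon\le t^{-1+\eta}$ for large $t$.
Lemma~\ref{lem:hall}(ii) now gives $W_q\le Ct^{-(1-1/q)+\eta}$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

For a kernel with a cusp, the quadratic form $M^2$ is linear in the separation
of the points; compare \citet{ball} for distance matrices. We need a version
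that allows arbitrary clusters. The Fourier transform of the exponential
similarity is a positive multiple of
$(1+\sigma_b^2\xi_1^2+\sigma_\ell^2\xi_2^2)^{-3/2}$, so
$$
M^2\ge c\int_{\mathbb R^2}|\widehat\nu(\xi)|^2(1+\|\xi\|^2)^{-3/2}\,d\xi .
$$
For smooth compactly supported $f$, Fourier inversion and two applications of
the Cauchy--Schwarz inequality give, in terms of Sobolev norms,
$$
|\nu(f)|^2\le CM^2\int_{\mathbb R^2}|\widehat f(\xi)|^2(1+\|\xi\|^2)^{3/2}\,d\xi
\le CM^2\|f\|_{H^1}\|f\|_{H^2}.
$$
The support of $f_A$ has area at most $\pi|A|\varepsilon^2$. By \eqref{eq:fA}, we
have $\|f_A\|_{H^j}\le C|A|^{1/2}h^{-1}\varepsilon^{1-j}$ for $j=1,2$. Hence
\begin{equation}\label{eq:exp}
|\nu(f_A)|^2\le\frac{C_3|A|M^2}{h^2\varepsilon}.
\end{equation}
We may assume $M>0$, since otherwise the diagrams coincide.

\medskip\noindent\textit{Proof of (i).}
Let $D$ be an admissible diagram of the pair, and let $D'$ be the other. Step~1
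of Appendix~\ref{app:main} also applies to the exponential similarity, so we may
assume \eqref{eq:reduced}. Put $h=a$ and $\varepsilon=2C_3nM^2/a^2$. Then
$\varepsilon\le C(\Delta H_X^Y)^{1/2}$. If $\varepsilon>a/2$, the excess is
bounded below and $W$ is bounded above, so $\Delta H_X^Y\ge cW^2$.

Otherwise, \eqref{eq:exp} and Lemma~\ref{lem:hall}(i) pair all of $D$ with points
of $D'$ at distance at most $\varepsilon$. Let $T_*$ be the total persistence of
the unpaired points of $D'$. For every $u\in\Omega$, \eqref{eq:alpha} gives
$$
\alpha_u(D')-\alpha_u(D)\ge k_0g_0T_*-nL_\phi\varepsilon .
$$
Some $u\in D_X$ satisfies $\delta(u)^2\le2\tau^2\Delta H_X^Y$. Evaluating at this
point shows that $T_*\le C(\Delta H_X^Y)^{1/2}$. Therefore
$W\le n\varepsilon+T_*\le C(\Delta H_X^Y)^{1/2}$. The bound on the unexplained
mass follows from \eqref{eq:mass}.

\medskip\noindent\textit{Proof of (ii).}
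Proposition~\ref{prop:energy} gives $M\le Cs^{1/4}$. With $h=2\varepsilon$ we have
$|A|\le T_0/(2\varepsilon)$, so the right side of \eqref{eq:exp} is at most
$C_3T_0M^2/(8\varepsilon^4)$. Take $\varepsilon=(C_3T_0M^2)^{1/4}\le Cs^{1/8}$ and
apply Lemma~\ref{lem:hall}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:global}(i) and (ii)}\label{app:global}

We first check that, for each $v$, the function
$u\mapsto\ell_uk(u,v)g(\ell_v)$ is $\beta\ell_v$-Lipschitz on the strip
$\{0\le\ell_u\le h\}$. In case (i), $\ell_uk(u,v)$ is $(1+hL_0)$-Lipschitz there
and $g(\ell_v)\le L_g\ell_v$. In case (ii), the inequality
$\ell_u\le\ell_v+\|u-v\|$ gives, for $u\ne v$,
$$
\|\nabla_u(\ell_uk(u,v))\|\le1+L_1+L_0\ell_v ,
$$
and we multiply by $g(\ell_v)\le\min\{L_g\ell_v,M_g\}$.

Summing over $v$ shows that $\ell_u\delta(u)$ is Lipschitz on the strip, with
constant at most $\beta(T(D_X)+T(D_Y))\le\beta(2T+W)$. Write $L=L_\phi$, so that
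$|\delta|\le LW$ by \eqref{eq:alpha}. The function $F(u)=\ell_u\delta(u)^2$
vanishes on the diagonal and satisfies
$$
F(u)-F(u')=\bigl(\ell_u\delta(u)-\ell_{u'}\delta(u')\bigr)
\bigl(\delta(u)+\delta(u')\bigr)-(\ell_u-\ell_{u'})\delta(u)\delta(u').
$$
Its Lipschitz constant on the strip is therefore at most
$\Lambda=2L\beta W(2T+W)+L^2W^2$.

We now change the probability while keeping $\delta$ fixed. We have
$$
\mathbb E_{p_X}[\delta^2]-\mathbb E_{p_{X'}}[\delta^2]
=\frac1T\Bigl(\sum_{u\in D_X}F(u)-\sum_{u\in D_{X'}}F(u)\Bigr)
+\frac{T(D_{X'})-T}{T}\,\mathbb E_{p_{X'}}[\delta^2].
$$
By \eqref{eq:kr}, the absolute value is at most $(\Lambda+L^2W^2)r/T$. It is also
at most $L^2W^2$, since both expectations lie in $[0,L^2W^2]$. Using the first
bound for $r\le T$ and the second for $r>T$, we obtain
$$
\bigl|\mathbb E_{p_X}[\delta^2]-\mathbb E_{p_{X'}}[\delta^2]\bigr|
\le4L\beta Wr+2L(L+\beta)W^2\min\{1,r/T\}.
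$$

Finally, \eqref{eq:alpha} gives $|\delta-\delta_{X'}^{Y'}|\le Lr$ everywhere, and
hence $|\delta^2-(\delta_{X'}^{Y'})^2|\le L^2r(2W+r)$. Adding the two estimates
yields
\begin{align*}
2\tau^2|\Delta H_X^Y-\Delta H_{X'}^{Y'}|
&\le L^2r^2+2L(L+2\beta)Wr+2L(L+\beta)W^2\min\{1,r/T\}\\
&\le2L(L+2\beta)\,\Psi(W,r,T),
\end{align*}
which is the claimed bound. \qed

\end{document}
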